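# Likelihood Cross-Validation without Loss of Sample Size for Bounded Models with Concave Log-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

General oracle inequalities for likelihood cross-validation compare estimators fitted to a training sample, although the estimator one reports is refitted to all $n$ observations. We introduce *refilled cross-validation*, which replaces the held-out observations by draws from the current best density estimate. Suppose that all densities are bounded away from zero and infinity, and that the $K$ candidates are maximum likelihood estimators, with arbitrary convex penalties, in models with concave log-likelihood. For a small fixed validation proportion, we prove that the Kullback-Leibler risk of the refitted selection is at most $1+\delta$ times that of the full-sample oracle, plus a remainder of order $\log(2K)/n+\rho$. Here $\rho$ measures the failure of empirical and population norms to agree up to a constant factor. It is $O(\log^3 n/n)$ for $\ell_1$-bounded log-linear models and for mixtures, over any bounded dictionary of polynomial size. Under an entropy bound, a similar inequality holds for logistic regression with an unknown covariate distribution. No assumption relates the risks at different sample sizes. Ordinary cross-validation cannot match this. For $K=2$ and $\rho=0$, its best worst-case remainder, over all data-independent splitting schemes with a fixed validation size, has exact order $n^{-2/3}$.

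## 1 Introduction

Many density estimators maximize a concave log-likelihood over a convex set. Examples are log-linear models with a norm constraint, mixtures of given components, and logistic regression with a lasso or ridge penalty. In each case a constraint, a penalty or a dictionary must be chosen from the data.

Consider a sample $X_1,\dots,X_n$ of independent draws from a distribution $P$ with $\mu$-density $f$, and write $P_n$ for its empirical distribution. The candidate estimators are $f_k(\cdot\mid P_n)$, $k=1,\dots,K$. With $DKL(g,h)=\int g\log(g/h)\,d\mu$, put
$$
D(g)=DKL(f,g),\qquad D_k=D(f_k(\cdot\mid P_n)),\qquad D_*=\min_k D_k. \tag{1}
$$
Thus $D_*$ is the loss of an oracle who knows $f$ and chooses among the estimators fitted to the whole sample. We want a selector $\hat k$ for which $D_{\hat k}$ is nearly as small as $D_*$.

Van der Laan, Dudoit & Keles (2003) studied this problem for arbitrary bounded candidates. They proved that cross-validation with validation proportion $p$ matches the oracle for samples of size $n(1-p)$, up to a factor $1+\delta$ and a remainder of order $\log(2K)/(np)$; see also van der Vaart, Dudoit & van der Laan (2006). Two gaps separate this from the stated goal. The bound concerns the selected candidate before it is refitted. In addition, the passage to $D_*$ rests on an assumption, their condition (4), that the oracle losses at sizes $n$ and $n(1-p)$ are asymptotically equivalent.

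Full-sample optimality is well understood for linear estimators (Stone (1984), Li (1987), Arlot & Lerasle (2016)), as is aggregation of affine estimators (Bellec (2018), Peng (2026)). Results for nonlinear estimators use further structure. Lecué & Mitchell (2012) assume stability, and Bellec & Zhang (2021) use Gaussian noise and Stein's formula. Chetverikov, Liao & Chernozhukov (2021) obtain rates up to logarithmic factors for the lasso under sparsity. Bellec (2026) analyzes leave-one-out methods for strongly convex penalties. Luo & Barber (2024) show that assumption-free black-box comparison of algorithms at the available sample size is severely limited. To our knowledge, no earlier result gives a leading constant $1+\delta$ and a remainder near $1/n$ for general convex maximum likelihood problems.

This article closes both gaps for bounded models with concave log-likelihood, under a norm comparison condition, by changing the procedure. The held-out observations are replaced by synthetic ones, so that every fit uses exactly $n$ points. Theorem 1 then has the form of the inequality of van der Laan et al. (2003), with the refitted estimator on the left and the full-sample oracle on the right. Theorem 2 treats logistic regression. Theorem 3 shows that a change of procedure is necessary, since no fixed splitting scheme gives ordinary cross-validation the same guarantee.

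Several ingredients have precedents. Alternating simulation and refitting is the idea of stochastic EM (Celeux & Diebolt (1985)). Enlarging a sample by synthetic points is the subject of sample amplification (Axelrod et al. (2020)), which asks for closeness to a real sample in total variation. Our completed samples need not be close in that sense. We rely instead on concentration of the loss, which Chatterjee (2014) established for convex least squares. Van de Geer & Wainwright (2017) extended it to the sum of loss and penalty in exponential families, with a squared norm penalty and under uniform consistency and complexity conditions. Proposition 2 below treats the loss itself, for any convex penalty, and does not require consistency.

## 2 Method and Results

### 2.1 Framework

Fix $0<\epsilon<L<\infty$ and put $b=\log(L/\epsilon)$. Let $\mathcal F$ be the set of densities with values in $[\epsilon,L]$. **Throughout, $f$ and all fitted densities belong to $\mathcal F$.** We write $Pg=\int g\,dP$ and $H^2(g,h)=\int(\sqrt g-\sqrt h)^2d\mu$. We assume that the estimators exist and that all selections and suprema are measurable. Ties may be broken arbitrarily. The positive constants $c,C$ may change from line to line. They depend only on $b$ and on the constant $A$ introduced below.

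There is a $\kappa\ge1$, depending only on $b$, such that for $g,h\in\mathcal F$
$$
DKL(g,h),\quad DKL(h,g),\quad H^2(g,h),\quad P\log^2(g/h)\quad\text{are within a factor }\kappa\text{ of each other}, \tag{2}
$$
$$
\big|\sqrt{D(g)}-\sqrt{D(h)}\big|\le\kappa H(g,h). \tag{3}
$$
To see this, let $\phi(t)=e^t-1-t$, so that $DKL(g,h)=\int g\,\phi(\log(h/g))\,d\mu$. On $[-b,b]$ the functions $\phi(t)$, $(e^{t/2}-1)^2$ and $t^2$ are comparable, which gives (2). Also, $\sqrt{D(g)}$ is the $L^2(P)$ norm of $\sqrt{\phi(\log(g/f))}$, and $\sqrt\phi$ is Lipschitz on $[-b,b]$. This gives (3).

For $\lambda>0$ define $\Psi_\lambda(Y)=\lambda^{-1}\log Ee^{\lambda Y}$. This is nondecreasing in $\lambda$, is at least $EY$, and satisfies
$$
\Psi_\lambda\big(\max_{k\le K}Y_k\big)\le\max_{k\le K}\Psi_\lambda(Y_k)+\lambda^{-1}\log K. \tag{4}
$$

**Refilled cross-validation.** Hold out $m=np=2^J-1<n$ observations, and call the other $n-m$ the *core*. Divide the held-out indices into blocks $I_1,\dots,I_J$ with $|I_j|=2^{j-1}$. Start from any fixed $q_0\in\mathcal F$, for instance the constant density. For $j=1,\dots,J$:

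1. Draw $m$ new independent points from $q_{j-1}$. Together with the core they form the $j$th *completed sample*, of size $n$.
2. Fit all candidates to this sample, obtaining $g_{1,j},\dots,g_{K,j}$.
3. Let $k_j$ maximize $\sum_{i\in I_j}\log g_{k,j}(X_i)$, and set $q_j=g_{k_j,j}$.

The selector is $\hat k=k_J$. The reported estimator is $f_{\hat k}(\cdot\mid P_n)$, fitted to the $n$ real observations. Selection takes $J\le\log_2 n$ fits per candidate.

**Concave models.** A *concave model* is a family $\{f_\theta:\theta\in\Theta\}\subset\mathcal F$, where $\Theta$ is a convex subset of a vector space and $\theta\mapsto\log f_\theta(x)$ is concave for every $x$. Given a convex function $\mathrm{pen}:\Theta\to\mathbb R$, possibly zero, its estimator is $f_{\hat\theta}$, where $\hat\theta$ minimizes $-P_n\log f_\theta+\mathrm{pen}(\theta)$. The model may be infinite dimensional and need not contain $f$.

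Define
$$
w_\theta=\log(f/f_\theta),\qquad G_{\theta,\vartheta}=2\log f_{(\theta+\vartheta)/2}-\log f_\theta-\log f_\vartheta\ \ge 0 .
$$
We have $Pw_\theta^2\le\kappa D(f_\theta)$ by (2). Because densities integrate to one, we also have
$$
H^2(f_\theta,f_\vartheta)=2\int f_{(\theta+\vartheta)/2}\big(1-e^{-G_{\theta,\vartheta}/2}\big)d\mu\le e^b\,PG_{\theta,\vartheta}.
$$
Our condition asks that these two inequalities approximately survive when $P_n$ replaces $P$. For $A\ge1$ let
$$
\Delta=\max\Big\{0,\ \sup_\theta\big[P_nw_\theta^2-A\,D(f_\theta)\big],\ \sup_{\theta,\vartheta}\big[H^2(f_\theta,f_\vartheta)-A\,P_nG_{\theta,\vartheta}\big]\Big\}.
$$

**Condition $(A,\rho)$.** $\ \Psi_{n/A}(\Delta)\le\rho$.

The number $\rho$ is a likelihood version of the isometry remainders used for least squares (Kur, Putterman & Rakhlin (2023)). Section 2.3 bounds it for the following three types of model.

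**Example 1 (Log-linear models).** Let $\mu$ be a probability measure, $\Theta$ a convex set of uniformly bounded functions, and $f_\theta=e^\theta/\int e^\theta d\mu$. Then $G_{\theta,\vartheta}$ is the constant $-2\log\int\sqrt{f_\theta f_\vartheta}\,d\mu$, which is at least $H^2(f_\theta,f_\vartheta)$. The second supremum in $\Delta$ is therefore never positive.

**Example 2 (Convex sets of densities).** Let $\Theta\subset\mathcal F$ be convex and $f_\theta=\theta$. Then $G_{\theta,\vartheta}=2\log\cosh\{\frac12\log(f_\theta/f_\vartheta)\}\ge c\log^2(f_\theta/f_\vartheta)$.

**Example 3 (Logistic regression).** Let $X=(Z,Y)$ with $Y\in\{0,1\}$, and let $\mu$ be the law of $Z$ times counting measure. For a convex set $\Theta$ of uniformly bounded functions put $f_\theta(z,y)=e^{y\theta(z)}/(1+e^{\theta(z)})$. Since $\log(1+e^t)$ is strongly convex on bounded intervals, $G_{\theta,\vartheta}\ge c(\theta-\vartheta)^2\ge c\log^2(f_\theta/f_\vartheta)$.

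### 2.2 Finite sample result

**Theorem 1.** *Suppose that each candidate is the penalized maximum likelihood estimator in a concave model satisfying Condition $(A,\rho)$. If $0<\delta\le1$ and $p\le c\delta^4$, then refilled cross-validation satisfies*
$$
ED_{\hat k}\le(1+\delta)\,ED_*+\frac C\delta\left\{\frac{\log(2K)}{np}+\rho\right\}.
$$

For fixed $\delta$, the proportion $p$ need not tend to zero, so the remainder is of order $\log(2K)/n+\rho$. A term of order $(\log K)/n$ is unavoidable even for $K$ fixed densities (Lecué (2006)).

The proof rests on two propositions. The first applies to arbitrary estimators and involves their losses only at sample size $n$.

**Proposition 1.** *Let the candidates be arbitrary estimators with values in $\mathcal F$. Let $0<\delta\le1/(8\kappa)$ and $\lambda=m/\delta$. For nonrandom $r_1,\dots,r_K\ge0$ put*
$$
\Xi=\max_k\big(|D_k-r_k|-\delta r_k\big)_+ .
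$$
*Then*
$$
ED_{\hat k}\le(1+C\delta)ED_*+C\,\Psi_\lambda(\Xi)+C\,\frac{\log(2K)}{\delta m}.
$$

**Proposition 2.** *Let $\hat D=D(f_{\hat\theta})$ be the loss in a concave model satisfying Condition $(A,\rho)$. For every $0<\delta\le1$ there is a nonrandom $r\ge0$ such that*
$$
\Psi_\lambda(|\hat D-r|)\le\delta r+C\rho/\delta+1/\lambda\qquad\text{for }0<\lambda\le c\delta^3n .
$$

**Proof of Theorem 1.** Take $r_k$ from Proposition 2. By (4),
$$
\Psi_\lambda(\Xi)\le C\rho/\delta+C\log(2K)/\lambda\qquad\text{for }0<\lambda\le c\delta^3n. \tag{5}
$$
The value $\lambda=m/\delta$ is allowed when $p\le c\delta^4$. Insert (5) in Proposition 1, and replace $\delta$ by a small constant multiple of $\delta$. □

For Proposition 1 we need the usual hold-out bound, a version of Theorem 1 of van der Laan et al. (2003).

**Lemma 1.** *Let $g_1,\dots,g_K\in\mathcal F$ be fixed, and let $\bar w_k$ be the average of $\log(f/g_k)$ over $v$ independent draws from $P$. For $0<\delta\le1/2$,*
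$$
E\max_k\{(1-\delta)D(g_k)-\bar w_k\}\le C\log K/(\delta v).
$$
*Hence the density $\hat g$ minimizing $\bar w_k$ satisfies $ED(\hat g)\le(1+2\delta)\min_kD(g_k)+C\log K/(\delta v)$.*

**Proof of Lemma.** Let $\tau=\delta/(\kappa+b)$ and $w=\log(f/g_k)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (2) gives
$$
Pe^{-\tau w}\le1-\tau D(g_k)+\tau^2\kappa D(g_k)\le e^{-\tau(1-\delta)D(g_k)}.
$$
Multiply over the observations and use (4) with $\lambda=\tau v$. The second claim follows because $E\min_k\bar w_k\le\min_kD(g_k)$. □

**Proof of Proposition 1.** Put $a_j=ED(q_j)$, so that $a_0\le b$. For a bounded function $\Phi$ of a sample of size $n$, write $\Phi^{(j)}$ for its value on the $j$th completed sample. Let $Q_j$ be the law of that sample.

The core has law $P^{n-m}$. Given the core, the law of the synthetic points is a mixture of the product laws $q_{j-1}^{\otimes m}$. The chain rule, convexity of relative entropy and (2) give
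$$
DKL(Q_j,P^n)\le m\,E\,DKL(q_{j-1},f)\le\kappa m\,a_{j-1}.
$$
The variational inequality $E_Q\Phi\le\lambda^{-1}\{\log E_{P^n}e^{\lambda\Phi}+DKL(Q,P^n)\}$ now yields
$$
E\Phi^{(j)}\le\Psi_\lambda(\Phi)+\kappa\delta\,a_{j-1}. \tag{6}
$$

The observations in $I_j$ are independent of $g_{1,j},\dots,g_{K,j}$. Apply Lemma 1 conditionally on these fits, and then (6) with $\Phi=D_*$:
$$
a_j\le(1+2\delta)\{\Psi_\lambda(D_*)+\kappa\delta\,a_{j-1}\}+C\,\frac{\log(2K)}{\delta\,2^j}. \tag{7}
$$
The coefficient of $a_{j-1}$ is at most $2\kappa\delta\le1/4$. Iterating, and using $\sum_{i\le j}4^{-(j-i)}2^{-i}\le2^{1-j}$, we obtain
$$
a_j\le\frac{1+2\delta}{1-2\kappa\delta}\,\Psi_\lambda(D_*)+C\,\frac{\log(2K)}{\delta\,2^j}+4^{-j}b .
$$
Since $2^J>m$,
$$
\max(a_{J-1},a_J)\le(1+C\delta)\Psi_\lambda(D_*)+C\log(2K)/(\delta m). \tag{8}
$$

It remains to pass to the refitted estimator. For every sample and every $k$,
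$$
(1-\delta)r_k-\Xi\le D_k\le(1+\delta)r_k+\Xi. \tag{9}
$$
Take $k=\hat k$, use the upper bound on the real sample, and use the lower bound on the last completed sample. This gives
$$
D_{\hat k}\le\frac{1+\delta}{1-\delta}\big\{D(q_J)+\Xi^{(J)}\big\}+\Xi .
$$
By (6), it follows that $ED_{\hat k}\le(1+C\delta)\max(a_{J-1},a_J)+C\Psi_\lambda(\Xi)$. Finally, with $r_*=\min_kr_k$, (9) gives
$$
\Psi_\lambda(D_*)\le(1+\delta)r_*+\Psi_\lambda(\Xi),\qquad(1-\delta)r_*\le ED_*+E\Xi. \tag{10}
$$
Combining these bounds with (8) proves the proposition. □

For Proposition 2 we use an exponential Efron-Stein inequality. The argument is standard (Bobkov & Götze (1999); Boucheron, Lugosi & Massart (2013), Chapter 6).

**Lemma 2.** *Let $V$ be a function of $X_1,\dots,X_n$, and let $V^{(i)}$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Suppose $|V^{(i)}-V|\le\beta$, and put $W=\sum_iE[(V^{(i)}-V)_+^2\mid X_1,\dots,X_n]$. Then $Ee^{s(V-EV)}\le Ee^{4s^2W}$ for $|s|\le1/\beta$.*

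**Proof of Lemma.** Write $\mathrm{Ent}(Y)=E(Y\log Y)-EY\log EY$. The symmetrized modified logarithmic Sobolev inequality (Boucheron et al. (2013), Theorem 6.15) states that, for all real $u$,
$$
\mathrm{Ent}(e^{uV})\le\sum_iE\big[e^{uV}\chi\big(u(V^{(i)}-V)_+\big)\big],\qquad\chi(x)=x(e^x-1).
$$
For $|u|\le|s|$ the right side is at most $2u^2E[e^{uV}W]$. Put $\ell=\log Ee^{4s^2W}$. The variational inequality gives $4s^2E[e^{uV}W]\le\mathrm{Ent}(e^{uV})+\ell\,Ee^{uV}$. Therefore $\mathrm{Ent}(e^{uV})\le(u^2/s^2)\,\ell\,Ee^{uV}$.

This says that the derivative of $u^{-1}\log Ee^{u(V-EV)}$ lies in $[0,\ell/s^2]$. Integrating from $0$ to $s$ proves the lemma. □

**Proof of Proposition 2.** We show that $\hat D$ is nearly a difference quotient of two optimal values, and apply Lemma 2 to each. Put $C_1=A\kappa^2$, $\eta=\delta/(4C_1)$ and $\Lambda(\theta)=P_nw_\theta+\mathrm{pen}(\theta)$. For $t\in\{0,\eta\}$ define
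$$
V_t=\inf_\theta\{\Lambda(\theta)+tD(f_\theta)\},\qquad T=(V_\eta-V_0)/\eta,\qquad r=ET .
$$
Clearly $0\le T\le\hat D$.

*Step 1: $T$ is close to $\hat D$.* The penalty is convex and $\Lambda((\theta+\hat\theta)/2)\ge\Lambda(\hat\theta)$. Hence $\Lambda(\theta)-\Lambda(\hat\theta)\ge P_nG_{\theta,\hat\theta}$, and so
$$
H^2(f_\theta,f_{\hat\theta})\le A\{\Lambda(\theta)-\Lambda(\hat\theta)\}+\Delta. \tag{11}
$$
Write $H=H(f_\theta,f_{\hat\theta})$. By (3), $D(f_\theta)\ge\hat D-2\kappa H\hat D^{1/2}$. For every $\theta$, therefore,
$$
\Lambda(\theta)+\eta D(f_\theta)\ge V_0+\eta\hat D+H^2/A-2\kappa\eta H\hat D^{1/2}-\Delta\ge V_0+\eta\hat D-C_1\eta^2\hat D-\Delta .
$$
Thus
$$
0\le\hat D-T\le C_1\eta\hat D+\Delta/\eta. \tag{12}
$$

*Step 2: increments of $V_t$.* We have $|V_t^{(i)}-V_t|\le2b/n$. The infimum defining $V_t$ can be restricted to $\theta$ with $D(f_\theta)\le\hat D$, since no other $\theta$ improves on $\hat\theta$. If such a $\theta$ comes within $\zeta$ of the infimum, then
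$$
V_t^{(i)}-V_t\le\zeta+\{w_\theta(X_i')-w_\theta(X_i)\}/n .
$$
For these $\theta$ we have $P_nw_\theta^2+Pw_\theta^2\le(A+\kappa)\hat D+\Delta$. Letting $\zeta\downarrow0$ shows that the variable $W$ of Lemma 2 satisfies
$$
W\le C_2(\hat D+\Delta)/n,\qquad C_2=2(A+\kappa). \tag{13}
$$

*Step 3: exponential moments.* Let $Y=|\hat D-r|$ and $F_t=|V_t-EV_t|$. From (12), $\hat D\le r+Y$ and $C_1\eta\le1/4$, we get
$$
Y\le2C_1\eta r+(2/\eta)(\Delta+F_0+F_\eta).
$$
Put $s=6\lambda/\eta$ and $y=\log Ee^{\lambda Y}$, which is finite because $Y$ is bounded. By Hölder's inequality,
$$
y\le2C_1\eta\lambda r+\tfrac13\big\{\log Ee^{s\Delta}+\log Ee^{sF_0}+\log Ee^{sF_\eta}\big\}.
$$

Choose $c$ so small that $\lambda\le c\delta^3n$ implies both $s\le n/\max(A,2b)$ and $4s^2C_2/n\le\eta\lambda$. Then $\log Ee^{s\Delta}\le s\rho$. Lemma 2 with $\pm s$, together with (13) and the Cauchy-Schwarz inequality, gives
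$$
\log Ee^{sF_t}\le\log2+\log Ee^{\eta\lambda(r+Y+\Delta)}\le\log2+\eta\lambda r+y/2+\lambda\rho/2 .
$$
Substituting and solving for $y$, we find $y/\lambda\le(3C_1+1)\eta r+4\rho/\eta+1/\lambda$. Since $(3C_1+1)\eta\le\delta$, the proof is complete. □

### 2.3 The size of $\rho$

Say that a class of functions has *entropy constant* $\Gamma$ if, for every $u>0$ and every $2n$ points, it can be covered by at most $\exp(\Gamma/u^2)$ balls of radius $u$ in the maximum norm on those points.

**Proposition 3.** *In Examples 1–3, suppose that $\{\log f_\theta\}$ has entropy constant $\Gamma$. Then, for every $f\in\mathcal F$, Condition $(A,\rho)$ holds with $A$ depending only on $b$ and*
$$
\rho=C(1+\Gamma)\log(2n)/n .
$$

Bounds like the next lemma are known (Srebro, Sridharan & Tewari (2010)). We give a short proof by level sets, in the spirit of Haviv & Regev (2016).

**Lemma 3.** *Let $\mathcal H$ be bounded by $B$ and have entropy constant $\Gamma$, and let $0<\delta\le1$. Let $U$ be either*
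$$
\sup_{h\in\mathcal H}\{P_nh^2-(1+\delta)^5Ph^2\}\qquad\text{or}\qquad\sup_{h\in\mathcal H}\{Ph^2-(1+\delta)^5P_nh^2\}.
$$
*Then $\Psi_{\delta n/(12B^2)}(U)\le C(B^2+\Gamma)\log(2n)/(\delta^3n)$, with an absolute constant $C$.*

**Proof of Lemma.** Put $s=1+\delta$, and let $P_n'$ be the empirical distribution of an independent sample $X_1',\dots,X_n'$. By Jensen's inequality over one sample or the other, it suffices to treat $U'=\sup_h\{P_nh^2-s^5P_n'h^2\}$. Condition on the unordered pairs $\{X_i,X_i'\}$.

Let $u_j=Bs^{-j}$ and $N=\lceil\log(2n)/\delta\rceil$. For $j=1,\dots,N$ fix a cover of radius $\delta u_j/2$ on the $2n$ points. Given $h$, let $h_j$ be its approximant in this cover, and let $\iota_j$ be the indicator of $|h_j|\ge(u_{j-1}+u_j)/2$. On the $2n$ points,
$$
1\{|h|\ge u_{j-1}\}\le\iota_j\le1\{|h|\ge u_j\}.
$$
With $\gamma_j=u_{j-1}^2-u_j^2\le3\delta u_j^2$, telescoping gives $s^{-2}h^2-u_N^2\le\sum_j\gamma_j\iota_j\le s^2h^2$. Consequently
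$$
nU'\le s^2\Big(\sum_j\gamma_jT_j+nu_N^2\Big),\qquad T_j=\max\sum_i\{\iota_j(X_i)-s\,\iota_j(X_i')\},
$$
where the maximum is over the $j$th cover.

For $\tau=\delta/3$ we have $(e^\tau+e^{-s\tau})/2\le\exp\{-\delta\tau/2+(2+\delta)^2\tau^2/8\}\le1$. Averaging over the independent orderings of the pairs therefore gives $Ee^{\tau T_j}\le\exp\{4\Gamma/(\delta u_j)^2\}$. The weights $\gamma_j/B^2$ sum to at most one, and $ns^{-2N}\le1$. By Hölder's inequality,
$$
\log E\exp\{\tau nU'/(sB)^2\}\le12N\Gamma/(\delta B^2)+1 .
$$
Since $\tau/s^2\ge\delta/12$, the lemma follows. □

**Proof of Proposition 3.** Use Lemma 3 with $\delta=1$ and $B=b$. Let $U_1$ be its first supremum for the class $\{w_\theta\}$, which has entropy constant $\Gamma$. Let $U_2$ be its second supremum for $\{\log(f_\theta/f_\vartheta)\}$, which has entropy constant $8\Gamma$. By (2) and the lower bounds on $G_{\theta,\vartheta}$ in the examples, $\Delta\le\kappa\max(0,U_1,U_2)$ once $A$ is large enough. Take also $A\ge12\kappa b^2$, and apply (4). □

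The entropy constant is small for $\ell_1$ balls, by Maurey's argument. Consider the functions $\sum_{l\le d}\beta_l\varphi_l$ with $|\varphi_l|\le1$ and $\sum_l|\beta_l|\le B$. Each is the mean of a random element of $\{\pm B\varphi_l\}$. By Hoeffding's inequality, some average of $\lceil2B^2\log(8n)/u^2\rceil$ such elements approximates it within $u$ at $2n$ given points. One ball suffices for $u\ge B$. Hence $\Gamma=4B^2\log(8n)\log(2d)$ is an entropy constant.

The normalization in Example 1 adds the constant function to the dictionary and at most doubles $B$. In Examples 2 and 3, $\log f_\theta$ is a pointwise Lipschitz function of $\theta$. So, for fixed $B$, whenever $\Theta$ lies in such a ball, one can take
$$
\rho=O\big(\log^2(2n)\log(2d)/n\big). \tag{14}
$$
This covers mixtures of any $d$ densities in $\mathcal F$. It requires no sparsity and no condition on correlations within the dictionary. It also covers infinite dictionaries of indicators with VC dimension $v$, which have at most $d=(2n+1)^v$ restrictions to $2n$ points.

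### 2.4 Regression with an unknown covariate distribution

In Example 3 the measure $\mu$ is unknown, so one cannot draw from $q_{j-1}$. We change step 1 as follows: keep the $m$ held-out covariates, and draw new outcomes from $q_{j-1}(Z_i,\cdot)$. We take $q_0$ in the first model.

**Theorem 2.** *Suppose that the candidates are penalized maximum likelihood estimators in models as in Example 3, and that each class $\{\log f_\theta\}$ has entropy constant $\Gamma$. If $0<\delta\le1$ and $p\le c\delta^4$, then for every covariate distribution the modified selector satisfies*
$$
ED_{\hat k}\le(1+\delta)ED_*+C\,\frac{\log(2K)+(1+\Gamma)\log(2n)}{\delta^3\,np}.
$$

**Proof.** Propositions 2 and 3 do not require $\mu$ to be known, so (5) holds. We establish substitutes for (6) and (7), for $\delta$ below a small constant.

Let $h_g^2(z)$ be the Kullback-Leibler divergence between $f(z,\cdot)$ and $g(z,\cdot)$, so that $D(g)=Ph_g^2$. For an index set $I$ put $D_I(g)=|I|^{-1}\sum_{i\in I}h_g^2(Z_i)$. By (3) on the two-point space, $h_g(z)$ is Lipschitz in $\log g(z,1)$. Thus in each model $\{h_g\}$ has entropy constant $C\Gamma$.

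Put $\omega=C\delta^{-3}\{\log(2K)+(1+\Gamma)\log(2n)\}$. Lemma 3 and (4) show that, for fixed $I$ and any random $g$ in the union of the models,
$$
ED(g)\le(1+\delta)^5ED_I(g)+\omega/|I|,\qquad ED_I(g)\le(1+\delta)^5ED(g)+\omega/|I|. \tag{15}
$$

In a completed sample, the core and the held-out covariates have the correct joint law. If $I$ is the whole held-out set, the chain rule gives $DKL(Q_j,P^n)\le\kappa m\,ED_I(q_{j-1})$. By (15), inequality (6) becomes
$$
E\Phi^{(j)}\le\Psi_\lambda(\Phi)+C\delta a_{j-1}+C\omega/m .
$$

Given all covariates and the stage $j$ fits, the real outcomes in $I_j$ are independent with laws $f(Z_i,\cdot)$. The proof of Lemma 1 applies one observation at a time, with $D_{I_j}$ in place of $D$. Use (15) for $q_j$, and also for the stage $j$ fit of smallest loss. This gives $a_j\le(1+C\delta)ED_*^{(j)}+C\omega2^{-j}$, and hence
$$
a_j\le(1+C\delta)\Psi_\lambda(D_*)+C\delta a_{j-1}+C\omega2^{-j}.
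$$
The rest of the proof of Proposition 1 is unchanged, with $\omega$ replacing $\log(2K)/\delta$. Apply (5), note that $\rho/\delta\le C\omega/m$, and rescale $\delta$. □

### 2.5 Asymptotic optimality

We now let the models, $K$, $p$ and $\rho$ depend on $n$, with $b$ and $A$ fixed.

**Corollary 1.** *In the setting of Theorem 1, suppose that $p\to0$ and*
$$
\frac{\log(2K)}{np}+\rho=o(ED_*). \tag{16}
$$
*Then $ED_{\hat k}/ED_*\to1$, and $D_{\hat k}/D_*\to1$ in probability. The same holds in the setting of Theorem 2, with $(1+\Gamma)\log(2n)/(np)$ in place of $\rho$ in (16).*

**Proof of Corollary.** For each fixed $\delta$ the relevant theorem applies for all large $n$. This proves the first limit. Since $D_{\hat k}\ge D_*$, it also gives $(D_{\hat k}-D_*)/ED_*\to0$ in probability.

For fixed $\delta\le1/2$, (5) with $\lambda=c\delta^3n$ gives $E\Xi=o(ED_*)$. By (9) and (10),
$$
E|D_*-ED_*|\le2E|D_*-r_*|\le2\delta r_*+2E\Xi\le\{4\delta+o(1)\}ED_* .
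$$
Thus $D_*/ED_*\to1$ in probability, and the second limit follows. □

For example, take log-linear or mixture models satisfying (14), with $d$ and $K$ polynomial in $n$, and let $p$ be of order $1/\log n$. Then the refitted estimator is asymptotically optimal for every $f\in\mathcal F$ with $nED_*/\log^3n\to\infty$.

## 3 Ordinary Cross-Validation and the Choice of $p$

A *splitting scheme* is a distribution for a validation set $S_n\subset\{1,\dots,n\}$ of size $m=np$, independent of the data. In this section $m$ is any integer with $1\le m<n$. Let $P^0$ and $P^1$ be the empirical distributions of the training and validation samples. The ordinary selector $\check k$ minimizes
$$
CV_k=E_{S_n}P^1\log\{f/f_k(\cdot\mid P^0)\}.
$$
The presence of $f$ does not affect the minimizer. A scheme is *balanced* if all indices are equally likely to be held out, as in leave-$m$-out or in $V$-fold cross-validation with equal folds.

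**Theorem 3.** *(a) For candidates as in Theorem 1, every balanced scheme with $p\le1/2$ satisfies, for $0<\delta\le1$,*
$$
ED_{\check k}\le(1+\delta)ED_*+\frac C{\delta^3}\left\{\frac{\log(2K)}{np}+p^2+\rho\right\}.
$$

*(b) There are absolute constants $A$ and $c_0>0$ with the following property. For every $n\ge2$ and every splitting scheme, there exist a finite sample space, a density $f$, and two unpenalized log-linear models satisfying Condition $(A,0)$, with all densities in $[1/e,e]$, such that*
$$
ED_{\check k}\ge2ED_*\qquad\text{and}\qquad ED_*\ge c_0\max(p^2,n^{-2/3}).
$$

Consider this class of problems with $K=2$, $\rho=0$ and fixed $\delta\le1/2$. The best remainder available to ordinary cross-validation has order $n^{-2/3}$, and $p\asymp n^{-1/3}$ attains it. By Theorem 1, refilling attains order $1/n$.

### 3.1 The upper bound

**Proof of (a).** We use a stability argument of the kind in Bousquet & Elisseeff (2002). Fix a model $k$, and let $\theta^0$ be its training fit. Put $\bar D_k=E_{S_n}D(f_{\theta^0})$ and $\bar H_k^2=E_{S_n}H^2(f_{\theta^0},f_{\hat\theta})$. Since $\theta^0$ minimizes the training criterion,
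$$
0\le\Lambda(\theta^0)-\Lambda(\hat\theta)\le(P_n-P^0)(w_{\theta^0}-w_{\hat\theta})=\frac p{1-p}(P^1-P_n)(w_{\theta^0}-w_{\hat\theta}).
$$
Balance gives $E_{S_n}P^1=P_n$, so the term in $w_{\hat\theta}$ averages to zero. Let $\Delta_*$ be the largest $\Delta$ among the $K$ models. By (11) and the definition of $\Delta$,
$$
\bar H_k^2\le2Ap\big\{CV_k+(A\bar D_k+\Delta_*)^{1/2}\big\}+\Delta_*. \tag{17}
$$
By (4), $E\Delta_*\le\rho+A\log K/n$.

Take $\delta$ below a small constant and put $e_n=\delta^{-3}\{\log(2K)/m+p^2+\rho\}$. Let $k_0$ minimize the numbers $r_k$ of Proposition 2, and set $x=E\bar D_{k_0}$. Then $E\,CV_{\check k}\le E\,CV_{k_0}=x\le b$. Lemma 1, applied conditionally on each training sample and averaged over splits, gives
$$
E\bar D_{\check k}\le(1+2\delta)x+C\log(2K)/(\delta m).
$$
Take expectations in (17), using $x\le\sqrt{bx}$ and $2p\sqrt u\le\delta^2u+p^2/\delta^2$. For both $k=k_0$ and $k=\check k$ we get $E\bar H_k^2\le C(\delta^2x+\delta e_n)$.

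By (3), $D(g)\le(1+\delta)D(h)+2\kappa^2H^2(g,h)/\delta$. Therefore
$$
ED_{\check k}\le(1+C\delta)x+Ce_n,\qquad x\le(1+\delta)ED_{k_0}+C\delta x+Ce_n .
$$
Finally, (5) with $\lambda=c\delta^3n$, (9) and (10) give $ED_{k_0}\le(1+C\delta)ED_*+Ce_n$. Combine these inequalities and rescale $\delta$. □

### 3.2 The lower bound

**Proof of (b).** We define a fitting rule that misleads cross-validation, and then realize it as a maximum likelihood estimator. The use of parity for this purpose goes back at least to Kearns & Ron (1999).

Put
$$
a=\max(p,n^{-1/3})/20,\qquad a_0=a/40,\qquad N=\lceil n^{2/3}\rceil .
$$
The sample space consists of the points $(z,y,t,l)\in\{1,\dots,N\}\times\{-1,1\}^2\times\{1,\dots,M\}$. Let $\mu$ be uniform and $f\equiv1$. In this proof $o(1)$ refers to $M\to\infty$ with $n$ fixed, uniformly over sets and parameters. At the end we fix a sufficiently large $M$. The observations are distinct with probability $1-o(1)$.

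*Step 1: the rule.* For each set $S$ of $n$ or $n-m$ points of the sample space, define the density
$$
h_S=\frac{e^{a_0t}}{\cosh a_0}\cdot\frac{e^{y\,v_S(z)}}{\cosh v_S(z)},
$$
with $v_S$ as follows.

- If $p>n^{-1/3}$, let $v_S\equiv a$ when $|S|=n$, and $v_S\equiv0$ when $|S|=n-m$.
- If $p\le n^{-1/3}$, let $S_z$ be the set of points of $S$ with first coordinate $z$, and let $v_S(z)=a\,\xi_{z,|S_z|}\prod_{x\in S_z}y(x)$. The signs $\xi_{z,j}\in\{-1,1\}$ are chosen in Step 3.

In both cases
$$
|\log h_S|\le3a,\qquad DKL(h_S,h_T)\le a\,|S\triangle T|/n. \tag{18}
$$
Indeed, in the first case the divergence is at most $a^2\le ap$, and it vanishes unless $|S\triangle T|\ge m$. In the second case $v_S$ and $v_T$ differ for at most $|S\triangle T|$ values of $z$, each of which contributes at most $2a^2/N\le a/n$.

*Step 2: the models.* Let $\theta_S$ equal $\alpha_{|S|}=9a-2a|S|/n$ on $S$, and $\log h_S$ elsewhere. Model 1 is the log-linear model in which $\Theta$ is the convex hull of the $\theta_S$. Model 2 is the single density $e^{2a_0t}/\cosh(2a_0)$.

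Let $P_S$ be uniform on $S$. Since $\alpha_{|T|}-3a\ge4a$,
$$
P_S(\theta_S-\theta_T)\ge\alpha_{|S|}-\alpha_{|T|}+4a\,|S\setminus T|/n=2a\,|S\triangle T|/n .
$$
By (18), the derivative of $P_S\log f_\theta$ at $\theta_S$ in the direction $\theta_T-\theta_S$ is
$$
P_S(\theta_T-\theta_S)+DKL(h_S,h_T)+o(1)\le-a/n+o(1)<0\qquad(T\ne S).
$$
By concavity, $\theta_S$ is the unique maximum likelihood estimator for the sample $S$. Its log-density is $\log h_S+o(1)$ outside $S$, and its loss is $D(h_S)+o(1)$.

Every $\theta\in\Theta$ satisfies $|\log f_\theta|\le18a<1$. It differs from a function of the form $a_0t+yv(z)+\text{const}$ by a bounded function of $L^1(\mu)$ norm $o(1)$. Hence
$$
D(f_\theta)=\log\int e^\theta d\mu-\int\theta\,d\mu\ge\log\cosh a_0-o(1)\ge a_0^2/3 .
$$
The same two bounds hold for Model 2. Thus $w_\theta^2\le A\,D(f_\theta)$ everywhere, for an absolute constant $A$. By Example 1, $\Delta=0$ in both models. Moreover,
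$$
a_0^2/3\le D_*\le\log\cosh(2a_0)\le a^2/800. \tag{19}
$$

*Step 3: the selection.* When the observations are distinct,
$$
CV_2-CV_1=\{\log\cosh(2a_0)-\log\cosh a_0\}-a_0\bar t+\Upsilon+o(1),\qquad\bar t=E_{S_n}P^1t .
$$
Here $\Upsilon=0$ if $p>n^{-1/3}$. Otherwise $\Upsilon=aR-\log\cosh a$, where
$$
R=E_{S_n}\frac1m\sum_{i\in S_n}\xi_{z_i,\nu_i}\;y_i\prod_{j\notin S_n:\,z_j=z_i}y_j
$$
and $\nu_i$ counts the training observations with $z_j=z_i$. The term in braces is positive. The variable $\bar t$ is symmetric and independent of $\Upsilon$.

We claim that in the second case the signs can be chosen so that $\Pr(\Upsilon\ge0)\ge3/160$. Take them independent and uniform. Given the data, $R$ is then a Rademacher sum.

Let $n_z$ count the observations with $z_i=z$, and let $\pi_z$ be the probability under the scheme that exactly one of them is held out. When $n_z\ge1$, these are precisely the splits that contribute to the coefficient of $\xi_{z,n_z-1}$. They all contribute the same sign, $\prod_{j:z_j=z}y_j$. That coefficient therefore has absolute value $\pi_z/m$. The conditional standard deviation $\sigma$ of $R$ consequently satisfies $\sigma\ge\Pi/\sqrt N$, where $\Pi=\sum_z\pi_z/m\in[0,1]$.

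Since $m\le N$, we have $E\Pi=(1-1/N)^{m-1}>1/3$, and so $\Pr(\Pi\ge1/6)\ge1/5$. The conditional fourth moment of $R$ is at most $3\sigma^4$. Symmetry and the Paley-Zygmund inequality show that $R\ge\sigma/2$ with conditional probability at least $3/32$. Hence, with probability at least $3/160$,
$$
R\ge1/(12\sqrt N)\ge a,
$$
and then $\Upsilon\ge0$. Some fixed choice of signs, not depending on $M$, attains this probability. This proves the claim.

In both cases, the observations are distinct and $\check k=1$ with probability at least $3/320-o(1)$. On that event $D_{\check k}\ge\log\cosh a\ge0.4a^2$. For large $M$ we obtain $ED_{\check k}\ge a^2/300$. Together with (19), this proves (b). □

When $p>n^{-1/3}$, the oracle loss in this example is about four times as large at size $n$ as at size $n-m$. The equivalence of the two benchmarks can therefore fail within the class covered by Theorem 1, even if $p\to0$.

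## 4 Discussion

For bounded concave models with small $\rho$, the full-sample oracle can be matched with a remainder of the same order as for fixed densities. The argument uses two facts. The loss of a concave maximum likelihood estimator is exponentially concentrated. Replacing $np$ observations by draws from a density $q$ costs only about $np\,D(q)$ in relative entropy. For small $p$, each stage therefore passes only a small fraction of its error to the next.

The results have limits. Boundedness is used throughout. Models whose log-likelihood is not concave, such as mixtures with unknown component locations, fall under Proposition 1, but we have not bounded $\Psi_\lambda(\Xi)$ for them. The models in Theorem 3(b) are artificial, and that theorem does not show that ordinary cross-validation fails for $\ell_1$ balls, or when $p$ is chosen from the data. Finally, the constants have not been optimized, and the practical choice of $p$ for the refilled procedure calls for numerical study.
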